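\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\wto}{\stackrel{w}{\longrightarrow}}

\title{Stochasticity of Deterministic Gradient Descent Revisited:\\ Short Proofs and Corrected Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
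\noindent This article revisits the theory of Kong and Tao, according to which gradient descent with a large learning rate on a multiscale objective behaves like a stochastic map. Their main theorem says that limits of invariant distributions of the deterministic map are invariant for the stochastic map. As printed it is false, even for a periodic micro-scale and absolutely continuous distributions. We isolate the continuity property that their argument needs, and show in one paragraph that it is necessary and sufficient. Short proofs are also given for the two companion theorems. Li-Yorke chaos is obtained at full strength and under fewer assumptions. The second order approximation by a rescaled Gibbs distribution is obtained for $\C^4$ objectives, and is shown to fail for $\C^3$ ones, hence also under the original $\C^2$ assumption.
\end{abstract}

\section{Introduction}

Gradient descent (GD) involves no randomness. However, if the objective has fine oscillations that the learning rate (LR) cannot resolve, each step lands at a hard-to-predict phase of these oscillations, and their gradient acts like noise. \citet{KT}, hereafter KT, turned this picture into three theorems: GD shares its limiting statistics with a stochastic map; those statistics are nearly Gibbs; and GD is chaotic.

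Our goal is to prove these results as simply as possible. It should be said at the outset that only the third can be proved as printed. The first two admit counter-examples, so for them we prove corrected statements, and show how little room there is to weaken the corrections. Apart from textbook facts, the only result we quote is the theorem of Li and Yorke, which KT quote for the same purpose.

\subsection{Main Results}

Consider an objective $f=f_0+f_{1,\epsilon}$ with $f_0,f_{1,\epsilon}\in\C^1(\R^d)$. The assumption on the micro-scale is that of KT.

\begin{condition}\label{cond}
There are a bounded nonconstant random vector $\zeta$ with mean $0$, radii $\delta(\epsilon)\to0$, and sets $\Gamma_{x,\epsilon}\subset B(0,\delta(\epsilon))$ of positive measure, such that for $Y_{x,\epsilon}$ uniform on $\Gamma_{x,\epsilon}$ and every test function $g$,
\[
\sup_x\big|\E g(-\nabla f_{1,\epsilon}(x+Y_{x,\epsilon}))-\E g(\zeta)\big|\to0\qquad\text{as }\epsilon\to0 .
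\]
\end{condition}

\paragraph{Notation:} Test functions are smooth and compactly supported, $\wto$ is convergence in distribution, and $\mu(h)=\int h\,d\mu$. A function is $L$-smooth if its gradient is $L$-Lipschitz. As is implicit in KT, $\Gamma_{x,\epsilon}$ depends measurably on $x$.

\begin{example}[periodic micro-scale]\label{ex}
Let $f_{1,\epsilon}(x)=\epsilon f_1(x/\epsilon)$, where $f_1$ is nonconstant and periodic with period cell $Q$. Then Cond.~\ref{cond} holds with $\Gamma_{x,\epsilon}=\epsilon Q$ and $\zeta=-\nabla f_1(U)$, for $U$ uniform on $Q$. We always make this choice in the periodic case.
\end{example}

For an LR $\eta>0$, write $T(x):=x-\eta\nabla f_0(x)$. The deterministic and the stochastic map are
\[
\varphi_\epsilon(x):=T(x)-\eta\nabla f_{1,\epsilon}(x),\qquad \hat\varphi(x):=T(x)+\eta\zeta,
\]
where every application of $\hat\varphi$ uses a new independent copy of $\zeta$. A random variable is called invariant under a map if the map preserves its distribution.

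\begin{theorem}[informal version of Thm.~\ref{thm:main} \& Prop.~\ref{prop:counter}]
A weak limit of invariant distributions of $\varphi_\epsilon$, as $\epsilon\to0$, is invariant under $\hat\varphi$ exactly when perturbing the input by $Y_{x,\epsilon}$ has a vanishing effect on the distribution of the output. Absolute continuity does not guarantee this.
\end{theorem}

\begin{theorem}[informal version of Lem.~\ref{lem:erg}, Thm.~\ref{thm:gibbs} \& Prop.~\ref{prop:C3}]
For strongly convex and $L$-smooth $f_0$ and $\eta\le1/L$, the iteration of $\hat\varphi$ converges exponentially fast to a unique invariant distribution. For isotropic $\zeta$, rescaled Gibbs approximates it with error $\Oh(\eta^2)$ if $f_0\in\C^4$, but not always if $f_0\in\C^3$.
\end{theorem}

\begin{theorem}[informal version of Thm.~\ref{thm:chaos}]
If $d=1$ and $f_0$ has a stationary point, then for every $\eta>0$ the map $\varphi_\epsilon$ is chaotic once $\epsilon$ is small.
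\end{theorem}

Where does the simplification come from? For the first theorem, we take one joint limit of the position and the microscopic gradient, and only then apply the map. This replaces the three comparison lemmas of KT (their Lem.~10--12) and the final passage to the limit. For the second, the chain rule shows that the transition operator contracts a weighted $\C^3$ seminorm, and a geometric series finishes the proof. No spectral gap, orthogonal decomposition, or comparison between total variation and Wasserstein distances is needed. For the third, the image of every short interval near the stationary point covers a whole neighborhood of it, so the required orbit is found by taking three preimages.

In addition, Thm.~\ref{thm:ensemble} shows that the picture of KT is right for ensembles of initial conditions if $\epsilon\to0$ is taken before the long time limit. It assumes nothing about invariant distributions.

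\subsection{Related work}

The closest work is KT itself. The perturbation by $Y_{x,\epsilon}$, the one-step Taylor expansion against rescaled Gibbs, and the use of the criterion of \citet{LY} are their ideas, and we keep all three. We know of no later proof or correction of their theorems. Their estimate of the Lyapunov exponent is not discussed here. \citet{LWS} obtain stochastic limits of GD in a different model, where the chaos comes from an external map.

The stochastic map is an instance of stochastic gradient descent with constant LR. Lem.~\ref{lem:erg} is the standard argument for contracting random maps (e.g., \citealp{DF,DDB}). Summing one-step errors against decaying derivatives goes back at least to \citet{TT}, and tuning a weight to obtain a one-step contraction is also a known device (e.g., \citealp{HM}). Nearest to Thm.~\ref{thm:gibbs} is \citet{Feng}, who also work on an invariant ball. They prove a second order weak approximation for more general noise, by expanding a Kolmogorov equation, for $\C^7$ objectives. For sharp Gaussian approximations and the role of third moments, see \citet{Seo} and references therein.

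Thm.~\ref{thm:ensemble} is in the spirit of the method of arbitrary functions of Poincar\'e and \citet{Hopf}. A related Markov limit for standard maps with large coefficient appears in \citet{Blu}. Prop.~\ref{prop:counter} uses the invariant density of the quadratic map found by \citet{UvN}.

\section{Theory}
\emph{All proofs are in Appendix~\ref{app:proofs}.}

\subsection{From the deterministic map to the stochastic map}

Theorem 4 of KT assumes that $f_0$ is $L$-smooth, that Cond.~\ref{cond} holds, and that for the values of $\epsilon$ and the random variables $X$ under consideration,
\begin{equation}
\varphi_\epsilon(X+Y_n)\wto\varphi_\epsilon(X)\quad\text{whenever }\|Y_n\|_\infty\to0. \tag{$*$}
\end{equation}
It concludes that weak limits of invariant variables of $\varphi_\epsilon$ are invariant under $\hat\varphi$. Condition $(*)$ is stated for fixed $\epsilon$ and $X$, but the proof applies it while both vary. The instance that is needed is \eqref{S} below.

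\begin{theorem}[limits of invariant distributions]\label{thm:main}
Suppose $f_0,f_{1,\epsilon}\in\C^1(\R^d)$, Cond.~\ref{cond} holds, and $\eta>0$ is fixed. Let $\epsilon_i\to0$, let $X_i$ be invariant under $\varphi_{\epsilon_i}$, and suppose $X_i\wto X$. Given $X_i=x$, let $Y_i$ be uniform on $\Gamma_{x,\epsilon_i}$. Then $X$ is invariant under $\hat\varphi$ if and only if
\begin{equation}
\E g(\varphi_{\epsilon_i}(X_i+Y_i))-\E g(\varphi_{\epsilon_i}(X_i))\to0\quad\text{for every test function }g. \tag{S}\label{S}
\end{equation}
\end{theorem}

\begin{remark}
If $(*)$ is read as uniform in $\epsilon$ and $X$, it implies \eqref{S}, and Thm.~\ref{thm:main} contains the theorem of KT. If it is read as printed, that theorem is false (Prop.~\ref{prop:counter}). Since \eqref{S} is necessary, every valid repair of the hypothesis implies it. See also Appendix~\ref{app:star}.
\end{remark}

Condition \eqref{S} can be checked from the regularity of the densities. The next statement includes the uniformly Lipschitz densities of KT's Remark~4, for micro-scales such as Example~\ref{ex}.

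\begin{corollary}[a sufficient condition on densities]\label{cor}
In Thm.~\ref{thm:main}, suppose that $\Gamma_{x,\epsilon}$ does not depend on $x$ and that $X_i$ has a density $\rho_i$. If $\{\rho_i\}$ is precompact in $L^1$, or if $\rho_i$ has Lipschitz constant $o(1/\delta(\epsilon_i))$, then $X$ is invariant under $\hat\varphi$.
\end{corollary}

Like KT, we do not prove that suitable invariant distributions exist in general. The following result does not need them.

\begin{theorem}[ensembles follow the stochastic map]\label{thm:ensemble}
Suppose $f_0$ is $L$-smooth and $f_{1,\epsilon}(x)=\epsilon f_1(x/\epsilon)$, where $f_1\in\C^2(\R^d)$ is $\Z^d$-periodic and $\det\nabla^2f_1\ne0$ almost everywhere. Let $x_0$ be a random variable with a density. Then for fixed $\eta>0$ and $n$, as $\epsilon\to0$,
\[
\big(x_0,\varphi_\epsilon(x_0),\dots,\varphi_\epsilon^n(x_0)\big)\wto\big(x_0,\hat\varphi(x_0),\dots,\hat\varphi^n(x_0)\big).
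\]
\end{theorem}

\subsection{The stochastic map: contraction and rescaled Gibbs}

In this section $f_0$ is $\alpha$-strongly convex and $L$-smooth, with minimum $f_0(0)=0$, and $0<\eta\le1/L$. The noise $\zeta$ is any bounded nonconstant random vector with mean $0$. Put $q:=1-\alpha\eta$, and let $B$ be the closed ball about $0$ of radius $R:=\|\zeta\|_\infty/\alpha$.

\begin{lemma}[geometric ergodicity]\label{lem:erg}
The map $\hat\varphi$ has a unique invariant distribution $\mu$, and $\mu(B)=1$. For any initial condition $x_0$, the distribution of $\hat\varphi^n(x_0)$ converges to $\mu$, and their Prokhorov distance is at most $q^{n/2}(\E|x_0|+R)^{1/2}$.
\end{lemma}

\begin{theorem}[rescaled Gibbs is accurate to second order]\label{thm:gibbs}
Suppose also that $f_0\in\C^4$ and that $\zeta$ has covariance $\sigma^2I_d$. Let $\gamma$ be the distribution with density proportional to $\exp(-2f_0(x)/(\eta\sigma^2))$. There is a constant $C$, depending only on $f_0$ and $\zeta$, such that
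\[
|\mu(h)-\gamma(h)|\le C\eta^2\max_{0\le k\le3}\|\nabla^kh\|_\infty\qquad\text{for all }h\in\C^3(\R^d).
\]
\end{theorem}

Theorem 7 of KT asserts the rate $\Oh(\eta^2)$ for $f_0\in\C^2$. This fails even for a single test function.

\begin{proposition}[three derivatives are not enough]\label{prop:C3}
Let $d=1$ and $\zeta=\cos U+\cos2U$ with $U$ uniform on $[0,2\pi]$, which is Example~\ref{ex} for $f_1(t)=-\sin t-\frac12\sin2t$. There are $f_0\in\C^3$ with $\frac12\le f_0''\le\frac32$ and a test function $h$ such that
\[
\limsup_{\eta\to0}\eta^{-2}|\mu(h)-\gamma(h)|=\infty .
\]
\end{proposition}

\begin{remark}
When Thm.~\ref{thm:ensemble} and \ref{thm:gibbs} both apply, deterministic GD satisfies, for every test function $h$,
\[
\lim_{n\to\infty}\lim_{\epsilon\to0}\E h(\varphi_\epsilon^n(x_0))=\gamma(h)+\Oh(\eta^2).
\]
\end{remark}

\subsection{The deterministic map}

\subsubsection{Counter-examples}

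Why is absolute continuity not enough? Near a critical point, $\varphi_\epsilon$ can trap an interval of length of order $\epsilon^2$. An invariant density on that interval sees only a tiny part of one period.

\begin{proposition}[Theorem 4 of KT fails as printed]\label{prop:counter}
Define $v(t)=1-t^2$ on $[-1,1]$ and extend it by $v(t+2)=-v(t)$. Let $f_1'=-v$, so that $f_1$ is $\C^2$ and $4$-periodic, and let $f_{1,\epsilon}(x)=\epsilon f_1(x/\epsilon)$. Fix $0<\eta<1$. In each case below there are $\epsilon_n\to0$ and absolutely continuous $X_n$, invariant under $\varphi_{\epsilon_n}$, with a weak limit $X$ that is not invariant under $\hat\varphi$:
\begin{enumerate}
\item[(a)] $f_0(x)=x^2/2$, and $X$ is the constant $1$;
\item[(b)] $f_0=0$, and $X$ has a smooth density.
\end{enumerate}
\end{proposition}

\begin{remark}
All hypotheses of KT hold here. Cond.~\ref{cond} is Example~\ref{ex}, and $(*)$ is automatic (Appendix~\ref{app:star}). Their Condition~2, on the Hessian of $f_{1,\epsilon}$, holds too, since $v'$ is bounded and $\ln|v'|$ is integrable over a period. Their informal Theorem~1 therefore fails as well.
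\end{remark}

\subsubsection{Li-Yorke chaos}

\begin{theorem}[a stationary point suffices for chaos]\label{thm:chaos}
Suppose $f_0,f_{1,\epsilon}\in\C^1(\R)$, Cond.~\ref{cond} holds, and $f_0'$ has a zero. For every $\eta>0$ there is $\epsilon_0>0$ such that $\varphi_\epsilon:\R\to\R$ is Li-Yorke chaotic (Def.~\ref{def:LY}) for all $\epsilon<\epsilon_0$.
\end{theorem}

\begin{remark}
This contains Theorem 8 of KT, which also assumes that $f_0$ is $L$-smooth, that $\eta<1/L$, and that $f$ and $f'$ grow at infinity. Those assumptions serve only to confine the orbits; see Rmk.~\ref{rmk:compact}.
\end{remark}

\section*{Broader Impact}
This work is theoretical. It clarifies when the stochastic description of large LR gradient descent can be relied on, and shows that chaotic dynamics alone does not guarantee the predicted statistics.

\appendix

\section{On the insufficiency of condition $(*)$}\label{app:star}

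For fixed $\epsilon$ the map $\varphi_\epsilon$ is continuous. By bounded convergence, $(*)$ then holds for \emph{every} $X$, so it excludes nothing.

If instead $(*)$ is required uniformly along a sequence $\epsilon\to0$, it holds for \emph{no} $X$. To see this, let $z$ be in the support of $\zeta$. Testing Cond.~\ref{cond} against narrow bump functions at $z$ gives $y_\epsilon(x)\in B(0,\delta(\epsilon))$ such that $-\nabla f_{1,\epsilon}(x+y_\epsilon(x))\to z$ uniformly in $x$. The choice is measurable if we take the first suitable point of a countable dense subset of the ball. Then $\varphi_\epsilon(X+y_\epsilon(X))\wto T(X)+\eta z$. Uniformity would force $\varphi_\epsilon(X)$ to have this limit for two different values of $z$, which is impossible.

This is why \eqref{S} involves only the perturbation supplied by Cond.~\ref{cond}. Unlike the uniform version of $(*)$, it can be satisfied. For instance, take $f_0=x^2/2$, $\eta=1$, $\epsilon_i=1/(2i)$, and let $f_1'$ be a $4$-periodic triangle wave with range $[-1,1]$. The uniform distribution on $[-1,1]$ is then invariant for every $i$, and Cor.~\ref{cor} applies.

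\section{Proofs and additional remarks}\label{app:proofs}

\subsection{On the passage from $\varphi_\epsilon$ to $\hat\varphi$}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Let $Z_i:=-\nabla f_{1,\epsilon_i}(X_i+Y_i)$. For test functions $u$ and $g$, conditioning on $X_i$ and using Cond.~\ref{cond} gives
\[
\E[u(X_i)g(Z_i)]=\E u(X_i)\,\E g(\zeta)+o(1)\to\E u(X)\,\E g(\zeta).
\]
Hence $(X_i,Z_i)\wto(X,\zeta)$ with $\zeta$ independent of $X$. Since $|Y_i|\le\delta(\epsilon_i)\to0$, the pair $(X_i+Y_i,Z_i)$ has the same limit. As $T$ is continuous,
\[
\varphi_{\epsilon_i}(X_i+Y_i)=T(X_i+Y_i)+\eta Z_i\wto T(X)+\eta\zeta=\hat\varphi(X).
\]
By invariance, $\varphi_{\epsilon_i}(X_i)\wto X$. So the difference in \eqref{S} tends to $\E g(\hat\varphi(X))-\E g(X)$, which vanishes for all $g$ exactly when $X$ is invariant.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor}]
Now $Y_i$ is independent of $X_i$, so the difference in \eqref{S} is bounded in absolute value by
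\[
\|g\|_\infty\sup_{|y|\le\delta(\epsilon_i)}\|\rho_i(\cdot-y)-\rho_i\|_{L^1}.
\]
In the first case this tends to $0$, because translation is continuous uniformly on compact subsets of $L^1$. In the second case, for any $r>0$ and large $i$, the supremum is at most $\mathrm{Lip}(\rho_i)\,\delta(\epsilon_i)\,|B(0,r+1)|+2\mathbb{P}(|X_i|\ge r)$. Let $i\to\infty$ and then $r\to\infty$, using tightness.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:ensemble}]
Let $x_k:=\varphi_\epsilon^k(x_0)$ and $\theta_k:=x_k/\epsilon \bmod\Z^d$, so that $x_{k+1}=T(x_k)-\eta\nabla f_1(\theta_k)$. It suffices to show that $(x_0,\theta_0,\dots,\theta_n)\wto(x_0,U_0,\dots,U_n)$, where the $U_k$ are uniform on the torus and all components of the limit are independent. We use induction on $n$, the case $n=-1$ being trivial.

Put $H:=-\eta\nabla^2f_1$, $A_0:=I_d$ and $A_{k+1}:=H(\theta_k)A_k$. Fix $a\in\R^d$ and shift $x_0$ by $\epsilon^{n+1}a$. Then $x_k$ moves by
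\[
D_k=\epsilon^{n+1-k}(A_ka+o(1)),\qquad 0\le k\le n,
\]
uniformly in $x_0$. Indeed, if this holds for some $k<n$, then $D_k/\epsilon\to0$. Since $T$ is Lipschitz and $H$ is uniformly continuous, $D_{k+1}=\Oh(|D_k|)+(H(\theta_k)+o(1))D_k/\epsilon$, which is the claim for $k+1$. Thus $\theta_n$ moves by $A_na+o(1)$, while $x_0,\theta_0,\dots,\theta_{n-1}$ move by $o(1)$.

The shift changes the density of $x_0$ by $o(1)$ in $L^1$. So for bounded uniformly continuous $u=u(x_0,\theta_0,\dots,\theta_{n-1})$ and $m\in\Z^d\setminus\{0\}$,
\[
\E\big[u\,e^{2\pi\mathrm{i}\,m\cdot\theta_n}\big]=\E\big[u\,e^{2\pi\mathrm{i}\,m\cdot\theta_n}e^{2\pi\mathrm{i}\,m\cdot A_na}\big]+o(1).
\]
Average over $a\sim\mathcal{N}(0,s^2I_d)$. Dominated convergence and the induction hypothesis give
\[
\limsup_{\epsilon\to0}\big|\E\big[u\,e^{2\pi\mathrm{i}\,m\cdot\theta_n}\big]\big|\le\|u\|_\infty\,\E\exp\big(-2\pi^2s^2|A^\top m|^2\big),\qquad A:=H(U_{n-1})\cdots H(U_0).
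\]
As $A$ is almost surely invertible, the right side tends to $0$ when $s\to\infty$. Hence in the limit $\theta_n$ is uniform and independent of the earlier components.
\end{proof}

\subsection{On the stochastic map $\hat\varphi$}

\begin{proof}[Proof of Lemma~\ref{lem:erg}]
The map $T$ fixes $0$ and is $q$-Lipschitz. (For $f_0\in\C^2$ the eigenvalues of $\nabla T$ lie in $[0,q]$, and the general case follows by mollification.) Since $qR+\eta\|\zeta\|_\infty=R$, the map $\hat\varphi$ sends $B$ into $B$. For independent copies $\hat\varphi_k$ of it, the compact sets $\hat\varphi_1\circ\dots\circ\hat\varphi_n(B)$ are nested and have diameter at most $2Rq^n$. They shrink to a random point, whose distribution $\mu$ is invariant because prepending one more copy does not change the distribution of the sequence.

Now run two iterations with the same noise, one from $x_0$ and one from $\mu$. After $n$ steps they are within $q^n(|x_0|+R)$ of each other. This gives convergence and uniqueness, and Markov's inequality gives the Prokhorov bound.
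\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:gibbs}]
For $u\in\C^3(B)$ put $Pu(x):=\E u(\hat\varphi(x))$ and $|u|_k:=\max_B\|\nabla^ku\|$, in operator norm. Let $K\ge\alpha$ bound $|f_0|_3$ and $|f_0|_4$. By the chain rule,
\[
|Pu|_1\le q|u|_1,\qquad |Pu|_2\le q|u|_2+K\eta|u|_1,\qquad |Pu|_3\le q|u|_3+3K\eta|u|_2+K\eta|u|_1 .
\]
With $s:=\alpha/(6K)$ and $N(u):=|u|_1+s|u|_2+s^2|u|_3$, these add up to
\begin{equation}\label{contract}
N(Pu)\le(q+3Ks\eta)N(u)=(1-\alpha\eta/2)N(u).
\end{equation}

Let $\gamma_B$ be $\gamma$ conditioned on $B$, and let $p$ be its density. Since $\alpha|x|^2\le2f_0(x)\le L|x|^2$, both $\gamma(B^c)$ and $\max_{\partial B}p$ are $\Oh(e^{-c/\eta})$ for some $c>0$. The operator $\mathcal{G}u:=-\nabla f_0\cdot\nabla u+\frac{\eta\sigma^2}{2}\Delta u$ satisfies $p\,\mathcal{G}u=\frac{\eta\sigma^2}{2}\operatorname{div}(p\nabla u)$, so the divergence theorem gives $\gamma_B(\mathcal{G}u)=\Oh(e^{-c/\eta}|u|_1)$. The choice $u=f_0$ shows that $\gamma_B(|\nabla f_0|^2)=\Oh(\eta)$. By Taylor's formula, on $B$,
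\[
Pu-u=\eta\,\mathcal{G}u+\Oh\big(\eta^2|\nabla f_0|^2|u|_2+\eta^3|u|_3\big),
\]
and therefore
\begin{equation}\label{onestep}
|\gamma_B(Pu-u)|\le C\eta^3N(u).
\end{equation}

By Lemma~\ref{lem:erg}, $\gamma_B(P^nh)\to\mu(h)$. Apply \eqref{onestep} to $u=P^nh$, use \eqref{contract}, and sum over $n$:
\[
|\mu(h)-\gamma_B(h)|\le C\eta^3\sum_{n\ge0}(1-\alpha\eta/2)^nN(h)=\frac{2C}{\alpha}\eta^2N(h).
\]
Finally, $|\gamma(h)-\gamma_B(h)|\le2\|h\|_\infty\gamma(B^c)$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:C3}]
Here $|\zeta|\le2$, $\E\zeta^2=1$ and $\E\zeta^3=\frac34$. For an odd function $F=f_0'$ with $\frac12\le F'\le\frac32$, and for $\eta\le\frac12$, let $X\sim\mu$ and $m(F,\eta):=\E X$. By Lemma~\ref{lem:erg}, $|X|\le4$. Take an odd test function $h$ with $h(x)=x$ on $[-4,4]$. Since $\gamma$ is symmetric, $\mu(h)-\gamma(h)=m(F,\eta)$.

First suppose that $F(x)=x+kx^3$ near $0$; constants may depend on $F$. Expanding $M:=\E X^6=\E(T(X)+\eta\zeta)^6$ gives $M\le(1-\eta/2)M+C\eta^2(M^{2/3}+\eta^4)$. Hence $M=\Oh(\eta^3)$, and $\E|X|^j=\Oh(\eta^{j/2})$ for $1\le j\le6$. Invariance of the mean gives $\E F(X)=0$, so
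\[
\E T(X)=\E X=-k\,\E X^3+\Oh(\eta^{5/2})=\Oh(\eta^{3/2}).
\]
On $[-4,4]$ we have $T(x)^3=(1-3\eta)x^3+\Oh(\eta|x|^5+\eta^2|x|^3)$. Invariance of the third moment thus reads
\[
\E X^3=\E T(X)^3+3\eta^2\,\E T(X)+\tfrac34\eta^3=(1-3\eta)\E X^3+\tfrac34\eta^3+\Oh(\eta^{7/2}).
\]
It follows that $\E X^3=\eta^2/4+\Oh(\eta^{5/2})$, and
\begin{equation}\label{bias}
m(F,\eta)/\eta^2\to-k/4\qquad\text{as }\eta\to0 .
\end{equation}

We now let $k$ grow, by a gliding hump construction. Fix an even test function $\chi$ equal to $1$ near $0$. The function $b_r(x):=x^3\chi(x/r)$ has $\C^2$ norm $\Oh(r)$ as $r\to0$. Put $F_0(x):=x$ and $\eta_0:=1$. For $k\ge1$, choose $r_k$ so that $\|b_{r_k}\|_{\C^2}\le2^{-k-1}\eta_{k-1}^2$, and put $F_k:=F_{k-1}+b_{r_k}$. Then use \eqref{bias} to choose $\eta_k\le\eta_{k-1}/2$ with $|m(F_k,\eta_k)|\ge k\eta_k^2/5$. The limit $F:=\lim F_k$ is odd and $\C^2$, it satisfies $\frac12\le F'\le\frac32$, and $\|F-F_k\|_\infty\le\eta_k^2/2$.

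Run the iterations for $F$ and $F_k$ with the same noise. Their distance $e_n$ obeys $e_{n+1}\le(1-\eta/2)e_n+\eta\|F-F_k\|_\infty$, so the two invariant means differ by at most $2\|F-F_k\|_\infty$. Hence $|m(F,\eta_k)|\ge(k/5-1)\eta_k^2$, and $f_0(x):=\int_0^xF$ is as required.
\end{proof}

\subsection{On the deterministic map $\varphi_\epsilon$}

\subsubsection{Counter-examples}

\begin{proof}[Proof of Prop.~\ref{prop:counter}]
Let $W:=2\cos U$ with $U$ uniform on $[0,2\pi]$. It is absolutely continuous, and it is invariant under $w\mapsto w^2-2$ because $W^2-2=2\cos2U$. We find this map inside GD.

(a) For $x=4n\epsilon+s$ with $n$ a positive integer and $|s|\le\epsilon$, we have $\varphi_\epsilon(x)=(1-\eta)x+\eta(1-s^2/\epsilon^2)$. In the affine coordinate $w=(1-\eta)/2-\eta s/\epsilon^2$, this is
\[
w\mapsto w^2+\frac{1-\eta^2}{4}-\frac{\eta^2(1-4n\epsilon)}{\epsilon^2}.
\]
It equals $w\mapsto w^2-2$ when $\epsilon=\epsilon_n\in(0,\frac1{4n})$ is the positive root of $4\eta^2(1-4n\epsilon)=(9-\eta^2)\epsilon^2$. If $|w|\le2$, then $|s|\le3\epsilon_n^2/\eta$, which is at most $\epsilon_n$ for large $n$. So the variable $X_n$ with coordinate $W$ is invariant and absolutely continuous, and $X_n=1+\Oh(\epsilon_n^2)$. The limit $1$ is not invariant under $\hat\varphi$, since $\hat\varphi(1)$ is nonconstant.

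(b) In the variable $t=x/\epsilon$, GD is $\psi(t)=t+\lambda v(t)$ with $\lambda=\eta/\epsilon$. Since $v$ is even and $v(t+2)=-v(t)$, the map $\psi$ commutes with translations by $4\Z$ and with the reflection $\tau(t):=4n+2-t$. For $|t|\le1$, in the coordinate $w=\lambda t-\frac12$, the map $\tau\circ\psi$ is
\[
w\mapsto w^2-\tfrac34-\lambda(\lambda-4n-2).
\]
For $n\ge1$ choose $\lambda>4n+2$ with $\lambda(\lambda-4n-2)=\frac54$, and put $\epsilon_n:=\eta/\lambda$. Then $\tau\circ\psi$ preserves the distribution $\nu$ of $(W+\frac12)/\lambda$, which is supported in $[-1,1]$. So $\psi$ exchanges $\nu$ with its image $\tau_\sharp\nu$, and preserves their average.

Let $t_n$ have this average as its distribution, and let $G$ be an independent standard Gaussian. Then $X_n:=\epsilon_nt_n+4\epsilon_n\lfloor G/(4\epsilon_n)\rfloor$ is invariant and absolutely continuous. Since $\epsilon_n(4n+2)\to\eta$, its distribution tends to $\frac12\mathcal{N}(0,1)+\frac12\mathcal{N}(\eta,1)$. This limit is not invariant under $\hat\varphi(x)=x+\eta\zeta$, which increases the variance.
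\end{proof}

\subsubsection{About Li-Yorke chaos}

\begin{definition}[Li-Yorke chaos]\label{def:LY}
Let $F$ be a continuous map of an interval, bounded or not, into itself. It is Li-Yorke chaotic if it has periodic points of every period, and there is an uncountable set $S$ of nonperiodic points with two properties. First, $\liminf_n|F^n(x)-F^n(y)|=0$ for all $x,y\in S$. Second, $\limsup_n|F^n(x)-F^n(y)|>0$ whenever $x\in S$ and $y\ne x$ is either in $S$ or periodic.
\end{definition}

\begin{theorem}[\citealp{LY}, Theorem 1]\label{thm:LY}
If a continuous map $F$ of an interval into itself has a point $a$ with $F^3(a)\le a<F(a)<F^2(a)$, then it is Li-Yorke chaotic.
\end{theorem}

\begin{proof}[Proof of Thm.~\ref{thm:chaos}]
Since $\zeta$ is nonconstant with mean $0$, there is $\kappa>0$ such that $\zeta>2\kappa$ and $\zeta<-2\kappa$ both have positive probability. Test Cond.~\ref{cond} against a bump function in each of these two ranges. It follows that, for small $\epsilon$, within distance $\delta(\epsilon)$ of every point $f_{1,\epsilon}'$ takes a value above $2\kappa$ and a value below $-2\kappa$.

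Around a zero of $f_0'$, fix a compact interval $I$ with $0<|I|\le\eta\kappa$ on which $|f_0'|\le\kappa$. Fix disjoint subintervals $I_1<I_2<I_3$ of positive length. For small $\epsilon$, each $I_j$ contains a point where $f'>\kappa$ and a point where $f'<-\kappa$. One GD step sends the former to the left of $I$ and the latter to the right of $I$, so $\varphi_\epsilon(I_j)\supset I$. Choose $c\in I_3$ with $\varphi_\epsilon(c)=\min I$, then $b\in I_2$ with $\varphi_\epsilon(b)=c$, and then $a\in I_1$ with $\varphi_\epsilon(a)=b$. As $\min I\le a<b<c$, Thm.~\ref{thm:LY} applies.
\end{proof}

\begin{remark}[a compact phase space]\label{rmk:compact}
Add the remaining assumptions of KT: $f_0$ is $L$-smooth, $\eta<1/L$, and $f'(x)\to\pm\infty$ as $x\to\pm\infty$. Suppose also that $\beta:=\sup|f_{1,\epsilon}'|$ is finite, as their proof does. Then $T$ is increasing, and $\pm f_0'(\pm M)\ge\beta$ for all large $M$. For $|x|\le M$ this gives
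\[
-M\le T(-M)-\eta\beta\le\varphi_\epsilon(x)\le T(M)+\eta\beta\le M .
\]
So for large $M$, the same proof shows that $\varphi_\epsilon$ is chaotic as a map of $[-M,M]$ into itself.
\end{remark}

\end{document}
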